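# Critical Points of Partial AUC Optimization Are Globally Optimal up to a Quadratic Shift of the Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The partial AUC measures a classifier only over a range $[\alpha,\beta]$ of false positive rates (FPRs). When $\alpha>0$, its standard training objective is a difference-of-convex (DC) function even for linear models, and scalable algorithms are only known to find nearly critical points. We ask how good these points are, measuring the error on the FPR axis. Suppose the model is linear, the negative class is log-concave and $\beta\le1/2$. We show that the population loss of every nonzero critical point on $[\alpha,\beta]$ is at most the globally minimal loss on $[\alpha-\kappa,\beta-\kappa]$, where $\kappa\le(1+O(\beta^{1/3}))\alpha^2$. A shift of $(1-\beta)\alpha^2$ is not enough, so the leading constant is sharp as $\beta\to0$. The bound is dimension-free and needs no symmetry and no shape condition on the positive class. It rests on a sharp inequality of Grünbaum type: if a hyperplane cuts off mass $u$ from a log-concave distribution, then the centroid of the section has half-space depth at least $u(1-u)$. We also derive global guarantees for nearly critical points of the empirical problem and for a stochastic gradient method.

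## 1 Introduction

A diagnostic test or a detector is usually operated at a few tolerable false positive rates (FPRs). The partial area under the ROC curve (pAUC) reflects this by averaging the true positive rate over an interval $[\alpha,\beta]$ of FPRs. To train for it, one sorts the negative examples by score, keeps those ranked between the fractions $\alpha$ and $\beta$, and minimizes a convex loss over their pairs with the positive examples.

Discarding the top $\alpha$ fraction destroys convexity. Yao, Lin and Yang (2022) wrote the objective as a difference of two sums of top-ranked losses and smoothed each by its Moreau envelope. Their method reaches a nearly $\epsilon$-critical point in $\tilde O(\epsilon^{-6})$ iterations, and later work improved the rate. These results do not say whether the point is a good model. A critical point might have discarded the wrong negative examples, and a distant model might do much better by discarding others.

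In this paper, we ask how far the range must be moved toward lower FPRs before no model can beat a critical point. Lower FPRs involve higher-scoring negatives, so the shift is a handicap on the competitor. A shift of $\alpha$ always suffices, but it takes away all of the competitor's trimming. Without a condition on the data, no smaller shift works. *We prove that, for linear models and any log-concave negative class, a shift of $(1+O(\beta^{1/3}))\alpha^2$ suffices, while a shift of $(1-\beta)\alpha^2$ does not.* In particular, the order of the shift is determined by the left endpoint, however wide the range is within $[0,1/2]$.

The result takes the form of a gradient inequality, so it also applies to approximate solutions. It gives a global guarantee for the nearly critical points of Yao et al. (2022), provided they are not close to the constant scorer. It also gives a stochastic gradient method that needs no such proviso.

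## 2 Related Works

Narasimhan and Agarwal (2017) showed that the hinge objective for pAUC is convex when $\alpha=0$ and can be non-convex otherwise. They proposed a convex upper bound and a DC method. Zhu et al. (2022) gave stochastic methods for $\alpha=0$, and Hu et al. (2020) introduced the related sum of ranked range (SoRR) loss. For differences of weakly convex functions, Hu et al. (2024) obtained nearly critical points at the rate $O(\epsilon^{-4})$. Other works strengthen criticality to directional stationarity (Pang et al., 2017; Feng and Yuan, 2026) or relate local minima before and after smoothing (Kabgani et al., 2026). These guarantees for DC programs are local.

The closest results come from the theory of floating bodies. For a *centrally symmetric* convex body, the upper $u$-quantile of $w^\top X$ is convex in $w$ when $u\le1/2$ (Meyer and Reisner, 1991). The same holds for symmetric log-concave distributions (Bobkov, 2010), a fact used for chance constraints by Lagoa et al. (2005). It makes the population pAUC objective convex under symmetry. Convexity of the quantile fails already for a triangle.

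Without symmetry, the best comparison we know loses a constant factor in the level. Huang, Slomka and Werner (2019, Theorem 1.1) used the inequality of Grünbaum (1960) to show that the centroid of a *cap* of mass $u$ has depth at least $u/e$. This yields a convex upper bound on the pAUC objective that competes with models evaluated at level $u/e$ in place of $u$. Other extensions of Grünbaum's inequality are stated relative to the centroid of the whole body (Myroshnychenko et al., 2018; Letwin and Yaskin, 2024). Gradients of the pAUC objective involve centroids of *sections*, and we show that their loss in level is of second order.

Our main tool is the convex body of Ball (1988), which Bobkov (2010) and Fradelizi et al. (2017) used for related purposes. Drawing global conclusions from a relaxed gradient inequality is a familiar idea (Hardt et al., 2018). So is the passage from uniform convergence of values to convergence of subgradients (Davis and Drusvyatskiy, 2022).

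## 3 Preliminary

Let $X^+,X^-\in\mathbb R^p$ be independent feature vectors from the two classes, and let the score of $x$ be $w^\top x$. Throughout, $0\le\alpha<\beta\le1/2$, and $C$ denotes an absolute constant that may change from line to line.

**Assumption 1.** (a) The loss $\ell$ is convex, non-increasing and differentiable, $|\ell'|\le1$, and $\ell'$ is $L$-Lipschitz. (b) $\mathbb E\|X^\pm\|^2\le B^2$. (c) $X^-$ has a log-concave density.

The logistic loss satisfies (a). The threshold with FPR $u$ is $q_u(w):=\inf\{t:\mathbb P(w^\top X^->t)\le u\}$. Define

$$
f^u(w):=\int_0^u\mathbb E\,\ell\big(w^\top X^+-q_r(w)\big)\,dr
=\mathbb E_{X^+}\inf_\lambda\Big\{u\lambda+\mathbb E_{X^-}\big[\ell(w^\top(X^+-X^-))-\lambda\big]_+\Big\}.\tag{1}
$$

The second expression is the formula of Rockafellar and Uryasev (2000). It shows that $f^u$ is convex and $2B$-Lipschitz. The pAUC objective is $F:=f^\beta-f^\alpha$. Taking $X^+=0$ and $X^-=-yx$ gives the SoRR loss of a linear classifier on labeled pairs $(x,y)$.

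Given $N_+$ positive and $N_-$ negative i.i.d. samples, let $\hat f^u$ be (1) under the empirical distributions. When $\alpha N_-$ and $\beta N_-$ are integers, $N_+N_-(\hat f^\beta-\hat f^\alpha)$ is the DC program of Yao et al. (2022).

For $w\ne0$ and $u\in(0,1)$, the *section centroid* is

$$
x_u(w):=\mathbb E\big[X^-\mid w^\top X^-=q_u(w)\big],
$$

that is, the mean of the density restricted to the hyperplane. Let $\sigma(w)$ be the standard deviation of $w^\top X^-$. All proofs are in the appendix.

**Lemma 1.** *Under Assumption 1, $f^u$ is differentiable at every $w\neq0$, with*

$$
\nabla f^u(w)=\int_0^u\mathbb E\Big[\ell'\big(w^\top X^+-q_r(w)\big)\big(X^+-x_r(w)\big)\Big]dr.\tag{2}
$$

*Moreover, $f^u(w+h)\le f^u(w)+\nabla f^u(w)^\top h+M_w\|h\|^2$ for all $h$, where $M_w:=2LB^2+CB^2/\sigma(w)$.*

For $\kappa\in[0,\alpha]$, the objective on the shifted range $[\alpha-\kappa,\beta-\kappa]$ is

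$$
F_\kappa(v):=\int_\alpha^\beta\mathbb E\,\ell\big(v^\top X^+-q_{u-\kappa}(v)\big)\,du.\tag{3}
$$

It is non-decreasing in $\kappa$, and $F_0=F$.

**Definition 2.** A point $w$ is *$\kappa$-global* if $F(w)\le F_\kappa(v)$ for all $v\in\mathbb R^p$.

## 4 Depth of Section Centroids

By (2), the gradient at $w$ sees the negative class only through the points $x_u(w)$. We therefore need to know how high another model $v$ can rank these points. This is a question about the pair $(Y,Z)=(-w^\top X^-,v^\top X^-)$.

For a pair $(Y,Z)$ with a log-concave density on $\mathbb R^2$, define $y_u$ by $\mathbb P(Y<y_u)=u$, and let $m(u):=\mathbb E[Z\mid Y=y_u]$. The four quadrants at a point $(y,z)$ have masses

$$
\begin{aligned}
a&=\mathbb P(Y<y,\ Z>z),&\qquad c&=\mathbb P(Y>y,\ Z>z),\\
b&=\mathbb P(Y<y,\ Z<z),& d&=\mathbb P(Y>y,\ Z<z).
\end{aligned}
$$

**Lemma 3.** *At the point $(y_u,m(u))$, the following claims hold.*

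1. *$a+c\ge u(1-u)$.*
2. *If $u\le1/2$, then $b-c\le4(1+18u)c^2$.*
3. *If $a\le b$ and $c\le d$, then $\frac1a+\frac1c\le\frac4u+\frac4{1-u}$.*

The first claim gives a sharp depth bound in every dimension $p\ge2$.

**Theorem 4.** *Suppose $X^-$ has a log-concave density, $w\ne0$ and $u\in(0,1)$. Every closed half-space containing $x_u(w)$ has probability at least $u(1-u)$. Equivalently,*

$$
v^\top x_u(w)\le q_{u-u^2}(v)\quad\text{for all }v.
$$

*For every $u$, the bound is attained by the uniform distribution on a triangle.*

Theorem 4 allows a loss of $u^2$ at level $u$, which is large at the right end of a wide range. The next result shows that, cumulatively, only the left end matters. Let

$$
\kappa^*:=\min\big\{\alpha,\ \beta^2,\ (1+C_0\beta^{1/3})\alpha^2\big\}.\tag{4}
$$

**Proposition 5.** *There is an absolute constant $C_0$ such that, whenever $X^-$ has a log-concave density,*

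$$
\int_\alpha^s v^\top x_u(w)\,du\le\int_\alpha^s q_{u-\kappa^*}(v)\,du
\qquad\text{for all }w\ne0,\ v\in\mathbb R^p,\ s\in[\alpha,\beta].\tag{5}
$$

**Remark 6 (Idea behind Proposition 5).** Let $\Delta(u)$ be the integral of the $v$-score over the top $u$ fraction chosen by $v$, minus its integral over the top $u$ fraction chosen by $w$. If $\Delta(s)\ge\Delta(\alpha)$, no shift is needed. Otherwise, Lemma 3 forces $\Delta$ to stay within a factor $1+O(\beta)$ on $[\alpha,s]$. We show that $\Delta$ is a marginal of a log-concave function whose height is the mass on which the two models disagree. That mass is then also nearly constant, so it remains of order $\alpha$ on the whole interval. The loss in level is quadratic in this mass.

**Remark 7 (Value-at-risk).** Suppose $w=\sum_iv_i\ne0$. Summing over $i$ in Theorem 4 and Proposition 5 gives

$$
q_u(w)\le\sum_iq_{u-u^2}(v_i),\qquad
\int_\alpha^\beta q_u(w)\,du\le\sum_i\int_{\alpha-\kappa^*}^{\beta-\kappa^*}q_u(v_i)\,du.
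$$

Thus value-at-risk and range value-at-risk are subadditive up to a second-order change of level, for any number of jointly log-concave risks. In the inequality for arbitrary risks, the levels add up over the summands (Embrechts et al., 2018).

## 5 Global Guarantees for pAUC Optimization

Our main result is the first-order inequality of a convex function, with the competitor evaluated on the shifted range.

**Theorem 8.** *Suppose Assumption 1 holds. For all $w\ne0$ and all $v$,*

$$
F_{\kappa^*}(v)\ge F(w)+\nabla F(w)^\top(v-w).\tag{6}
$$

*In particular, every nonzero critical point of $F$ is $\kappa^*$-global. Inequality (6) also holds when its left side is defined by (3) with $q_{u-u^2}(v)$ in place of $q_{u-\kappa^*}(v)$.*

Our value of $C_0$ is very large, so the last claim is the one to use for numerical values. On the range $[0.05,0.1]$, it evaluates the competitor at levels from $0.0475$ to $0.09$. The factor $1/e$ gives levels from about $0.018$ to $0.037$.

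We turn to the empirical problem. Following Yao et al. (2022), call $w$ *nearly $\epsilon$-critical* if there are $w',w''$ within distance $\epsilon$ of $w$ and $\xi\in\partial\hat f^\beta(w')-\partial\hat f^\alpha(w'')$ with $\|\xi\|\le\epsilon$. Their algorithm achieves these three bounds in expectation, hence with $3\epsilon/\pi_0$ in place of $\epsilon$ with probability at least $1-\pi_0$.

**Theorem 9.** *Suppose Assumption 1 holds, $D>0$ and $0<\epsilon\le1$. Let*

$$
\zeta:=\max_{u\in\{\alpha,\beta\}}\ \sup_{\|w\|\le D+2}|\hat f^u(w)-f^u(w)|,\qquad\bar\epsilon:=2\zeta+4B\epsilon.
$$

*Then $\mathbb E\zeta\le40(D+2)B/\sqrt{\min\{N_+,N_-\}}$. Every nearly $\epsilon$-critical point with $0<\|w\|\le D$ satisfies*

$$
F(w)\le F_{\kappa^*}(v)+\big(\epsilon+4\bar\epsilon+4\sqrt{M_w\bar\epsilon}\,\big)\|v-w\|\quad\text{for all }v.
$$

The bound deteriorates as $\sigma(w)\to0$, and Section 6 shows that it must. Algorithm 1 avoids this by using a single ranking for both ends of the range.

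**Algorithm 1** (Projected stochastic gradient method)

1. Set $w^{(0)}=0$ and $\theta=D/(2B\sqrt T)$.
2. For $k=0,\dots,T-1$:
   - Let $\tilde w=w^{(k)}$ if $w^{(k)}\neq0$, and let $\tilde w$ be a fixed unit vector otherwise.
   - Draw fresh samples $X^+,X^-,X_1^-,\dots,X_J^-$ and set $\hat U=\frac1J\sum_j\mathbf 1(\tilde w^\top X_j^->\tilde w^\top X^-)$.
   - Set $G^{(k)}=\mathbf 1(\alpha<\hat U\le\beta)\,\ell'\big((X^+-X^-)^\top w^{(k)}\big)(X^+-X^-)$.
   - Let $w^{(k+1)}$ be the projection of $w^{(k)}-\theta G^{(k)}$ onto $\{\|w\|\le D\}$.
3. Output $w^{(\bar k)}$, with $\bar k$ uniform on $\{0,\dots,T-1\}$.

**Corollary 10.** *Under Assumption 1, Algorithm 1 guarantees*

$$
\mathbb EF(w^{(\bar k)})\le\min_{\|v\|\le D}F_{\kappa^*}(v)+\frac{2DB}{\sqrt T}+\frac{CDB\log(2J)}{\sqrt J}.
$$

For fixed $DB$, an error of $\epsilon$ therefore takes $O(\epsilon^{-2})$ iterations with $\tilde O(\epsilon^{-2})$ samples each, in any dimension.

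## 6 Worst-Case Examples

We first show that the shift in Theorem 8 is essentially the smallest possible.

**Proposition 11.** *Let $0<\alpha<\beta\le1/2$, and let $\ell$ be strictly decreasing and satisfy Assumption 1(a).*

1. *There is an instance in $\mathbb R^2$ satisfying Assumption 1 with a nonzero critical point that is not $(1-\beta)\alpha^2$-global.*
2. *For every $\kappa\in[0,\alpha)$, there is an instance satisfying Assumption 1(a,b) with a nonzero point at which $\nabla F$ vanishes and which is not $\kappa$-global.*

Hence the optimal shift is $\Theta(\alpha^2)$ for all ranges within $[0,1/2]$. It is $(1+o(1))\alpha^2$ as $\beta\to0$, uniformly in $\alpha$.

The constant scorer $w=0$ has to be excluded. Adam et al. (2020) observed that it can be a global minimizer of related objectives. Here it can be critical while being far from optimal. Let $p=1$, let $X^-$ be standard normal with upper quantiles $z_r$, let $X^+$ be a constant $t$, and use the logistic loss. With $\varphi_u:=\int_0^uz_r\,dr$, the one-sided derivatives of (1) give

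$$
\partial f^u(0)=\ell'(0)\cdot[ut-\varphi_u,\ ut+\varphi_u].
$$

So $0\in\partial f^\beta(0)-\partial f^\alpha(0)$ whenever $(\beta-\alpha)|t|\le\varphi_\alpha+\varphi_\beta$. Since $\varphi_\beta\ge\varphi_\alpha\ge\alpha z_\alpha$, this holds for $\beta=2\alpha$ and $t=2z_\alpha$. Yet every $w>0$ has pAUC equal to one. For small $\alpha$ we also have $t>z_{\alpha-\kappa^*}$, so $\inf F_{\kappa^*}=0<F(0)$.

## 7 Conclusion

Previous guarantees for the DC formulation of pAUC stop at criticality or stationarity. For linear models and a log-concave negative class, we showed that nonzero critical points are globally optimal up to a shift of the FPR range, and that the optimal shift is asymptotically $\alpha^2$. Our results concern the surrogate objective, and they do not cover nonlinear models. We have not determined the exact coefficient of $\alpha^2$ for fixed $\beta$.

# Appendix

We use throughout that marginals and convolutions of log-concave functions are log-concave (Prékopa, 1973).

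## A Proofs of Lemmas

**Proof of Lemma 1.** The case $u=0$ is trivial. Let $W=w^\top X^-$, $q=q_u(w)$ and $S_h=\ell((w+h)^\top(X^+-X^-))$. Define $\Phi(h):=\mathbb E[S_h\mathbf 1(W>q)]$. Then $\Phi$ is convex, $\Phi(0)=f^u(w)$, and $\nabla\Phi(0)$ is the right side of (2). Its gradient is $4LB^2$-Lipschitz. It therefore suffices to prove

$$
0\le f^u(w+h)-\Phi(h)\le CB^2\|h\|^2/\sigma(w).
$$

The lower bound follows from (1) and $[S_h-\lambda]_+\ge(S_h-\lambda)\mathbf 1(W>q)$.

For the upper bound, let $V=h^\top(X^--\mathbb EX^-)$ and choose $\lambda=\ell((w+h)^\top X^+-q-h^\top\mathbb EX^-)$ in (1). Then $S_h-\lambda$ is zero or has the sign of $W+V-q$, and $|S_h-\lambda|\le|W+V-q|$. If $W-q$ and $W+V-q$ have opposite signs, both are at most $|V|$ in absolute value. Hence

$$
[S_h-\lambda]_+\le(S_h-\lambda)\mathbf 1(W>q)+|V|\,\mathbf 1(|W-q|\le|V|),
$$

and $f^u(w+h)-\Phi(h)\le\mathbb E[|V|\mathbf 1(|W-q|\le|V|)]$.

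There is a log-concave $\xi\in\mathbb R^2$ with mean zero and identity covariance such that $W-\mathbb EW=\sigma(w)\xi_1$ and $|V|\le B\|h\|\|\xi\|$. (If $h$ is parallel to $w$, take an independent Gaussian $\xi_2$.) Every such $\xi$ has density at most $Ce^{-\|x\|/C}$ (Kim and Samworth, 2016). Put $r=B\|h\|/\sigma(w)$. Within the shell $k-1\le\|\xi\|<k$, the event $|W-q|\le|V|$ confines $\xi$ to a set of area at most $4rk^2$. The expectation is thus at most

$$
B\|h\|\sum_{k\ge1}4rk^3\,Ce^{-(k-1)/C}\le CB^2\|h\|^2/\sigma(w).\qquad\blacksquare
$$

**Proof of Lemma 3.** Translate $(y_u,m(u))$ to the origin, and let $\varrho$ be the density. The line $y=0$ meets the interior of the support, and its centroid lies inside the resulting open interval. So the origin is an interior point of the support, and $a,b,c,d>0$.

By the theorem of Ball (1988), the star-shaped set $K$ with radial function

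$$
\rho(\vartheta)=\Big(2\int_0^\infty r\varrho(r\vartheta)\,dr\Big)^{1/2},\qquad\|\vartheta\|=1,
$$

is a convex body. In polar coordinates, its areas in the four quadrants are $a,b,c,d$. The centroid condition $\int z\varrho(0,z)\,dz=0$ says that $\rho(0,1)=\rho(0,-1)$. After an area-preserving rescaling of the axes, the boundary of $K$ contains $(0,\pm1)$, $(-\lambda,0)$ and $(\lambda',0)$ for some $\lambda,\lambda'>0$. A supporting line at $(0,-1)$ gives $z\ge-1-ky$ on $K$, for some $k\in\mathbb R$.

The triangle with vertices $(0,0)$, $(0,1)$, $(-\lambda,0)$ lies in $K$, so its area $a_0:=\lambda/2$ is at most $a$. Likewise, $c_0:=\lambda'/2\le c$.

If $(y,z)\in K$ and $y,z<0$, the segment from this point to $(0,1)$ meets the horizontal axis within $K$. This gives $z\le1+y/\lambda$. Hence the set

$$
\{y\le0,\ -1-ky\le z\le1+y/\lambda\}
$$

contains both the triangle above and the lower left part of $K$. Its area is $2/(1/\lambda+k)$ when $1/\lambda+k>0$. In all cases, therefore, $1/\lambda+k\le2/(a_0+b)$. In the same way, $1/\lambda'-k\le2/(c_0+d)$. Adding the two inequalities yields

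$$
\Big(\frac4{a_0+b}-\frac1{a_0}\Big)+\Big(\frac4{c_0+d}-\frac1{c_0}\Big)\ge0.\tag{7}
$$

*Claim 1.* Let $H(x,y)=xy/(x+y)$. Since $1/a_0+1/c_0\ge4/(a_0+c_0)$, (7) gives $a_0+c_0\ge H(a_0+b,c_0+d)$. Both partial derivatives of $H$ lie in $[0,1]$. Increasing $(a_0,c_0)$ to $(a,c)$ thus gives $a+c\ge H(u,1-u)=u(1-u)$.

*Claim 3.* For $t>0$, the function $x\mapsto4/(x+t)-1/x$ increases on $(0,t]$. So we may replace $(a_0,c_0)$ by $(a,c)$ in (7).

*Claim 2.* The same function is at most $1/t$ for all $x>0$. If $c\le d$, then (7) gives $1/c\le1/b+4/(1-u)$. If $c>d$, this inequality holds because $1/c<2/(1-u)$. Thus $b-c\le4bc/(1-u)$. Since $b\le u$, it follows that $b\le c(1+3u)/(1-u)$, and then

$$
b-c\le4c^2\,\frac{1+3u}{(1-u)^2}.
$$

The fraction is convex in $u$ and agrees with $1+18u$ at $u=0$ and $u=1/2$. $\blacksquare$

## B Proofs of Theorem 4 and Proposition 5

**Proof of Theorem 4.** It suffices to consider the half-spaces $\{x:v^\top x\ge v^\top x_u(w)\}$ with $v\neq0$. If $v$ is parallel to $w$, the probability is $u$ or $1-u$. Otherwise, $(Y,Z)=(-w^\top X^-,v^\top X^-)$ has a log-concave density, $m(u)=v^\top x_u(w)$, and the first claim of Lemma 3 applies.

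For sharpness, take the triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$. The chord from the origin to $(u,1-u)$ splits its area in the ratio $u:(1-u)$. The midpoint of the chord lies in the half-plane $x_1/u+x_2/(1-u)\le1$, which has probability $u(1-u)$. $\blacksquare$

**Proof of Proposition 5.** The left side of (5) is the integral of $v^\top X^-$ over an event of probability $s-\alpha$. It is therefore at most $\int_0^{s-\alpha}q_u(v)\,du$, which settles the case $\kappa^*=\alpha$. The case $\kappa^*=\beta^2$ follows from Theorem 4. If $v$ is a multiple of $w$, then $v^\top x_u(w)$ equals $q_u(v)$ or $q_{1-u}(v)$, and (5) follows from $u\le1/2$.

We may now assume that $\alpha>0$, that $\kappa^*$ is the third term of (4), and that $(Y,Z)=(-w^\top X^-,v^\top X^-)$ has a log-concave density. Write $q(u)=q_u(v)$ and define

$$
\delta(u):=\mathbb P(Z>m(u)),\qquad\Delta(u):=\int_0^u\big(q(r)-m(r)\big)\,dr.
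$$

Then $m(u)=q(\delta(u))$, and $u-\delta(u)=b-c$ at the point $(y_u,m(u))$. If $\Delta(s)\ge\Delta(\alpha)$, then (5) holds even with no shift. So we assume

$$
\Delta(s)<\Delta(\alpha).\tag{8}
$$

We will show that $u-\delta(u)\le\kappa^*$ for all $u\in[\alpha,s]$. This implies (5) by monotonicity of $q$.

*Step 1: a log-concave representation of $\Delta$.* The functions $b(y,z)$ and $c(y,z)$ are convolutions of the density with indicators of quadrants. They are log-concave, and so is $g:=\min\{b,c\}$.

At $y=y_u$, the function $b$ increases in $z$, the function $c$ decreases in $z$, and they agree at $z=q(u)$. Call their common value $\eta(u)$. Then $\eta(u)=\max_zg(y_u,z)\le u$, and

$$
\min\{b,c\}\le\eta(u)\le\max\{b,c\}\quad\text{at every point }(y_u,z).\tag{9}
$$

The events $\{Z>q(u)\}$ and $\{Y<y_u\}$ both have probability $u$, so

$$
\begin{aligned}
\Delta(u)&=\mathbb E\big[(Z-q(u))\big(\mathbf 1(Z>q(u))-\mathbf 1(Y<y_u)\big)\big]\\
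&=\int_{q(u)}^\infty c(y_u,z)\,dz+\int_{-\infty}^{q(u)}b(y_u,z)\,dz=\int_{\mathbb R}g(y_u,z)\,dz.
\end{aligned}\tag{10}
$$

If $u>\delta(u)$, then $c<b$ at $(y_u,m(u))$, so $c\le\eta(u)$ by (9). The second claim of Lemma 3 therefore gives, for all $u\le1/2$,

$$
u-\delta(u)\le4(1+18u)\eta(u)^2\le40\eta(u)^2.\tag{11}
$$

*Step 2: $\Delta$ varies little on $[\alpha,s]$.* Let $\psi$ be the density of $Z$ and put $I(r)=\psi(q(r))$, so that $q'=-1/I$. The derivative $I'(r)=-(\log\psi)'(q(r))$ exists almost everywhere and is non-increasing. So $I$ is positive and concave on $(0,1)$. It follows that $I(r)/r$ is non-increasing and $I(r)/(1-r)$ is non-decreasing. Hence

$$
I(r)\le2I(r')\quad\text{whenever }r'\le\tfrac12\text{ and }r\le2r'.\tag{12}
$$

Let $u\le1/2$. Lemma 3 gives $\delta(u)\ge u/2$, so (12) yields

$$
m(u)-q(u)\le\frac{2[u-\delta(u)]_+}{I(u)}.\tag{13}
$$

By (12), $\psi\le2I(u)$ on $[q(u),\infty)$. On that interval, $c(y_u,\cdot)$ therefore decreases from $\eta(u)$ at rate at most $2I(u)$. Then (10) gives $\Delta(u)\ge\eta(u)^2/(4I(u))$. Combining this with (11) and (13), we obtain $\Delta'\ge-320\Delta$ almost everywhere on $(0,1/2]$.

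Thus $e^{320u}\Delta(u)$ is non-decreasing there. Together with (8), this shows

$$
0<e^{-320\beta}\Delta(\alpha)\le\Delta(u)\le e^{320\beta}\Delta(\alpha)\qquad\text{for }u\in[\alpha,s].
$$

Any two values of $\Delta$ on $[\alpha,s]$ are within a factor $R:=e^{640\beta}$, and $\eta>0$ on this interval.

*Step 3: $\eta$ varies little on $[\alpha,s]$.* Take $u_0,u_1\in[\alpha,s]$ and write $\eta_i=\eta(u_i)$. Define $\bar u\in[\alpha,s]$ by $y_{\bar u}=(y_{u_0}+y_{u_1})/2$. For $\tau\in(0,1)$, the sets $A_i(\tau)=\{z:g(y_{u_i},z)>\tau\eta_i\}$ are nonempty intervals, and $\int_0^1|A_i(\tau)|\,d\tau=\Delta(u_i)/\eta_i$ by (10).

By log-concavity, $g(y_{\bar u},\cdot)>\tau\sqrt{\eta_0\eta_1}$ on the interval $(A_0(\tau)+A_1(\tau))/2$. Integrating its length over $\tau$ gives

$$
\Delta(\bar u)\ge\frac{\sqrt{\eta_0\eta_1}}2\Big(\frac{\Delta(u_0)}{\eta_0}+\frac{\Delta(u_1)}{\eta_1}\Big).
$$

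By Step 2, $\sqrt{\eta_1/\eta_0}+\sqrt{\eta_0/\eta_1}\le2R$. Hence

$$
\eta(u_1)\le\Lambda\,\eta(u_0),\qquad\Lambda:=\big(R+\sqrt{R^2-1}\big)^2\le1+C\sqrt\beta.\tag{14}
$$

Now take $u_0=\alpha$ and use $\eta(\alpha)\le\alpha$. By (11), there is an absolute constant $C_1$ such that

$$
u-\delta(u)\le C_1\alpha^2\qquad\text{for }u\in[\alpha,s].\tag{15}
$$

*Step 4: the leading constant.* Put $t=\beta^{1/3}$. If $\beta>1/5$ or $8C_1t^2>1$, then (15) completes the proof once $C_0$ is large enough. Otherwise, set

$$
\gamma:=8C_1t^2\alpha\le\alpha,\qquad\alpha_1:=(1+t)\alpha.
$$

If $s\le\alpha_1$, Lemma 3 gives $u-\delta(u)\le u^2\le(1+t)^2\alpha^2$, and we are done. Assume $s>\alpha_1$.

Suppose that $\delta(u)\ge u+\gamma$ throughout $[\alpha,\alpha_1]$. By (12), $q-m\ge\gamma/(2I(\alpha_1))$ on that interval. By (12), (13) and (15), $m-q\le4C_1\alpha^2/I(\alpha_1)$ on $[\alpha_1,s]$. Therefore

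$$
\Delta(s)-\Delta(\alpha)\ge\frac{t\alpha\gamma/2-4C_1\alpha^2\beta}{I(\alpha_1)}=0,
$$

which contradicts (8). So there is $u_0\in[\alpha,\alpha_1]$ such that $c<b+\gamma$ at $(y_{u_0},m(u_0))$. By (9), $\eta(u_0)\le b+\gamma$.

It remains to bound $b$ at this point. If $b\le a$, then $b\le u_0/2$. Suppose $b>a$, so that $b>u_0/2$. We have $c\le2\beta\le1-3\beta\le d$, so the third claim of Lemma 3 applies. It gives

$$
\frac{4(b-a)^2}{u_0^3}\le\frac{(b-a)^2}{ab\,u_0}=\frac1a+\frac1b-\frac4{u_0}\le\frac1b-\frac1c+8\le\frac{4\gamma}{u_0^2}+8.
$$

Hence $(b-a)^2\le(8C_1t^2+2\beta)u_0^2$. Since $a+b=u_0$, both cases give $\eta(u_0)\le(1+Ct)\alpha/2$. Finally, (11) and (14) show that, for all $u\in[\alpha,s]$,

$$
u-\delta(u)\le4(1+18\beta)\Lambda^2\eta(u_0)^2\le(1+C_0\beta^{1/3})\alpha^2.\qquad\blacksquare
$$

## C Proof of Theorem 8

Write $x_u=x_u(w)$ and $z_u=w^\top(X^+-x_u)=w^\top X^+-q_u(w)$. By convexity of $\ell$,

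$$
\ell\big(v^\top X^+-q_{u-\kappa^*}(v)\big)\ge\ell(z_u)+\ell'(z_u)(v-w)^\top(X^+-x_u)-\ell'(z_u)\big(q_{u-\kappa^*}(v)-v^\top x_u\big).
$$

Take expectations, integrate over $[\alpha,\beta]$ and use (2). With $\omega(u):=-\mathbb E\,\ell'(z_u)$, we get

$$
F_{\kappa^*}(v)-F(w)-\nabla F(w)^\top(v-w)\ge\int_\alpha^\beta\omega(u)\big(q_{u-\kappa^*}(v)-v^\top x_u\big)\,du.
$$

The weight $\omega$ is non-negative. It is non-increasing because $z_u$ increases in $u$ and $\ell'$ is non-decreasing. Thus $\omega$ is, almost everywhere, a non-negative mixture of indicators of intervals $[\alpha,s]$. The right side is then non-negative by Proposition 5.

With $q_{u-u^2}$ in place of $q_{u-\kappa^*}$, the integrand itself is non-negative by Theorem 4. $\blacksquare$

## D Proofs of Theorem 9 and Corollary 10

**Proof of Theorem 9.** Let $\xi'\in\partial\hat f^\beta(w')$ with $\|w'-w\|\le\epsilon$, and let $\|h\|\le1$. By convexity, the definition of $\zeta$, the Lipschitz bound on $f^\beta$ and Lemma 1,

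$$
\xi'^\top h\le\hat f^\beta(w'+h)-\hat f^\beta(w')\le f^\beta(w+h)-f^\beta(w)+\bar\epsilon\le\nabla f^\beta(w)^\top h+M_w\|h\|^2+\bar\epsilon.
$$

Choose $h$ along $\xi'-\nabla f^\beta(w)$, with length $\min\{1,\sqrt{\bar\epsilon/M_w}\}$. This gives $\|\xi'-\nabla f^\beta(w)\|\le2\bar\epsilon+2\sqrt{M_w\bar\epsilon}$. The same holds at level $\alpha$. Hence $\|\nabla F(w)\|\le\epsilon+4\bar\epsilon+4\sqrt{M_w\bar\epsilon}$, and (6) gives the stated inequality.

It remains to bound $\mathbb E\zeta$. For an i.i.d. sample $X_1,\dots,X_N$ from either class, let

$$
\Gamma:=\sup_{\|w\|\le D+2,\ \tau\in\mathbb R}\Big|\frac1N\sum_i[w^\top X_i-\tau]_+-\mathbb E[w^\top X_1-\tau]_+\Big|.
$$

Every convex, non-decreasing, 1-Lipschitz function $\chi$ has the form

$$
\chi(s)=\chi(0)+\int\big([s-\tau]_+-[-\tau]_+\big)\,\nu(d\tau),
$$

where $\nu$ is a sub-probability measure on $[-\infty,\infty)$ and the integrand is $s$ at $\tau=-\infty$. So the empirical and population means of $\chi(w^\top X)$ differ by at most $\Gamma$.

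Apply this first to the negative sample, with $\chi(s)=[\ell(w^\top x^+-s)-\lambda]_+$ for each positive example $x^+$ and each $\lambda$ in (1). Then apply it to the positive sample and the direction $-w$, with $\chi(s)=\int_0^u\ell(-s-q_r(w))\,dr$. We obtain $\zeta\le\Gamma_-+\Gamma_+$.

Let $r_i=(D+2)\|X_i\|$, and let $\tau_i$ be the projection of $\tau$ onto $[-r_i,r_i]$. The difference $[w^\top X_i-\tau]_+-[-\tau]_+$ is unchanged when $\tau$ is replaced by $\tau_i$. With independent random signs $\varepsilon_i$, symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$
\mathbb E\Gamma\le\frac2N\Big(2\,\mathbb E\sup_w\Big|\sum_i\varepsilon_iw^\top X_i\Big|+4\,\mathbb E\sup_\tau\Big|\sum_i\varepsilon_i\tau_i\Big|\Big).
$$

Condition on the sample. The first supremum has mean at most $(\sum_ir_i^2)^{1/2}$. For the second, list the nonzero $r_i$ in increasing order. The $\tau_i$ share a sign, and $|\tau_i|/r_i\in[0,1]$ is non-increasing in $i$. Summation by parts bounds the supremum by $\max_k|\sum_{i\le k}\varepsilon_ir_i|$. By Doob's inequality, this has mean at most $2(\sum_ir_i^2)^{1/2}$. Hence $\mathbb E\Gamma\le20(D+2)B/\sqrt N$. $\blacksquare$

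**Proof of Corollary 10.** Condition on $w^{(k)}$. Let $U$ be the FPR of the threshold $\tilde w^\top X^-$ under the model $\tilde w$, so that $U$ is uniform on $[0,1]$. Let $G^*$ be $G^{(k)}$ with $U$ in place of $\hat U$. By (2) and (6),

$$
F(w^{(k)})-F_{\kappa^*}(v)\le(\mathbb EG^*)^\top(w^{(k)}-v).
$$

If $w^{(k)}=0$, this follows by applying (6) at $\lambda\tilde w$ and letting $\lambda\downarrow0$.

Let $\mathcal E$ be the event that exactly one of $U$ and $\hat U$ lies in $(\alpha,\beta]$. Hoeffding's inequality gives

$$
\mathbb P(\mathcal E)\le\int_0^1\big(e^{-2J(u-\alpha)^2}+e^{-2J(u-\beta)^2}\big)du\le\sqrt{2\pi/J}.
$$

The event is independent of $X^+$. Also, $\mathbb P(\|X^-\|>tB)\le e^{1-t}$ for $t\ge1$ (Lovász and Vempala, 2007, Lemma 5.17). Truncating $\|X^-\|$ at $(1+\log J)B$ gives

$$
\mathbb E\|G^{(k)}-G^*\|\le\mathbb E\big[(\|X^+\|+\|X^-\|)\mathbf 1_{\mathcal E}\big]\le CB\log(2J)/\sqrt J.
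$$

For $\|v\|\le D$, the usual telescoping bound (Zinkevich, 2003) and $\mathbb E\|G^{(k)}\|^2\le4B^2$ give

$$
\sum_{k<T}\mathbb E\,G^{(k)\top}(w^{(k)}-v)\le\frac{D^2}{2\theta}+2\theta TB^2=2DB\sqrt T.
$$

The conclusion follows because $\|w^{(k)}-v\|\le2D$. $\blacksquare$

## E Proof of Proposition 11

A convex, strictly decreasing loss has $\ell'<0$ everywhere. For a continuous, strictly decreasing function $r_u$ on $[\alpha,\beta]$, the intermediate value theorem gives $t\in(r_\beta,r_\alpha)$ with

$$
\int_\alpha^\beta\ell'(t-r_u)(t-r_u)\,du=0.\tag{16}
$$

*Claim 1.* Let $X^-$ be uniform on the triangle with vertices $(0,0)$, $(1,0)$ and $(0,\frac1{1-\alpha})$. Take $w=(1,1)$ and $v=(1+\alpha,1-\alpha)$. For $r\in[0,1]$,

$$
\mathbb P(w^\top X^-\le r)=(1-\alpha)r^2,\qquad\mathbb P(v^\top X^-\le r)=\frac{r^2}{1+\alpha}.
$$

For $u\ge\alpha$, we thus have $q_u(w)=r_u:=\sqrt{(1-u)/(1-\alpha)}$ and $x_u(w)=(r_u/2,r_u/2)$. Let $X^+=(t/2,t/2)$, with $t$ from (16). Then $\nabla F(w)=0$ by (2), and $v^\top X^+=w^\top X^+=t$.

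Put $\kappa=(1-\beta)\alpha^2$. For $u\in[\alpha,\beta]$,

$$
\mathbb P(v^\top X^->r_u)=u-\frac{\alpha^2(1-u)}{1-\alpha^2}<u-\kappa.
$$

Hence $q_{u-\kappa}(v)<r_u$ on the whole range, and $F_\kappa(v)<F(w)$.

*Claim 2.* Let $X^-=(W,V)$ have independent coordinates. Take $W$ uniform on $[0,1]$. Take $V$ bounded, with a density, with mean zero, and with $\mathbb P(V>-1)=\alpha-\kappa$. Let $w=(1,0)$, $r_u=1-u$ and $X^+=(t,0)$, with $t$ from (16).

The error term in the proof of Lemma 1 is $O(\|h\|^2)$ here, since $X^-$ is bounded and $W$ has a bounded density. So (2) holds at $w$, with $x_u(w)=(r_u,0)$, and $\nabla F(w)=0$.

For $v=(1,\lambda)$ with $\lambda>0$, we have $\mathbb P(v^\top X^->1-\lambda)\le\alpha-\kappa$. Therefore $F_\kappa(v)\le(\beta-\alpha)\,\ell(t-1+\lambda)$, which is less than $F(w)$ for $\lambda\ge1$. $\blacksquare$
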